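\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\R}{\mathbb R}
\newcommand{\spn}{\operatorname{span}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{What a Stored Secant Is Worth:\\ A Tight Memory--Query Tradeoff for Limited-Memory Convex Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multisecant and limited-memory quasi-Newton (QN) methods store extra vectors in the hope of needing fewer gradients. On quadratics, in exact arithmetic, this cannot help: conjugate gradients is already optimal with a constant number of vectors. Any benefit must come from the non-quadratic part of the objective.

We determine that benefit. Suppose the Hessian at the starting point has $r$ outlying eigenvalues of arbitrary size, and all other Hessians are within a relative condition number $\kappa$ of it. Consider methods that hold $q$ vectors and form arbitrary linear combinations of these vectors, gradients and Hessian--vector products. The optimal number of oracle calls for relative accuracy $\epsilon$ is
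\[
\Theta\Big(r+\frac rq\sqrt\kappa\,\log\frac1\epsilon\Big)\qquad\text{for }10\le q\le r/\log\kappa ,
\]
and for larger $q$ we determine it within a factor $\log\kappa$. Memory therefore buys a linear speedup, until the one-time cost $r$ takes over. The lower bound covers L-BFGS, its multisecant variants, Anderson acceleration and nonlinear conjugate gradients, with any line search and unlimited scalar memory. The upper bound is attained by a method that represents order $r$ secant pairs with $q$ vectors.
\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}
\underset{x\in\R^n}{\mathrm{minimize}}\quad f(x),
\end{equation}
where $f\in\mathcal C^2$ is strongly convex and $n$ is so large that only a few vectors of $\R^n$ can be stored. A quasi-Newton (QN) method moves along $-B_t^{-1}\nabla f(x_t)$, and builds $B_t$ from steps $s_i$ and gradient differences $y_i$. A single-secant update fits the latest pair. A \emph{multisecant} update collects several pairs into matrices $S_t,Y_t$ and asks for
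\begin{equation}
B_{t+1}S_t=Y_t .\label{eq:ms}
\end{equation}

When $f$ is not quadratic, \eqref{eq:ms} usually has no symmetric positive definite solution. Lee and Sun \cite{LS} repair the update by symmetrizing it and adding a multiple of the identity. Their experiments suggest that extra secants pay off on ill-conditioned problems. Their convergence statement, however, is the same as for one secant, and in their limited-memory experiments the shortest memory was often the most stable. This leaves a basic question open. \emph{Does storing more vectors reduce the number of gradients needed, however cleverly the small-memory method is designed, and if so by how much?}

Quadratics cannot reveal such a gain. There, all of these methods stay in a Krylov space, over which conjugate gradients (CG) minimizes exactly. We show that non-quadratic functions behave differently. With $r$ stiff directions and $q\le r$ stored vectors, each step of a perfectly preconditioned accelerated method costs about $r/q$ oracle calls, and no update rule avoids this cost.

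\subsection{Related works}

Multisecant versions of the classical updates go back to Schnabel \cite{Sch}. Block BFGS \cite{GG} keeps $S^\top Y$ symmetric by using Hessian--vector products in place of gradient differences, as we do. Scieur et al.\ \cite{SLPB} give symmetric least-squares updates that attain the CG rate on quadratics. None of these results, nor the analysis of L-BFGS \cite{LN}, excludes an equally fast method with less memory. Kuruzov, Dorofeev and Gasnikov \cite{KDG} prove lower bounds for particular subspace-minimization rules with finite windows.

The insensitivity of CG to a few large eigenvalues is classical \cite{AL}. Under smoothness assumptions on the Hessian, \cite{LZXYF,DSJ} extend it to non-quadratic functions by storing one vector per eigenvalue removed. Kelner et al.\ \cite{Kel} treat sums of non-interacting functions at different scales. Our measure of non-quadraticity is a form of Hessian stability \cite{KSJ}.

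Memory--query tradeoffs were proposed as a problem in \cite{WS19}. Lower bounds were first proved by Marsden et al.\ \cite{MSSV} and strengthened in \cite{BZJ,CP,MNS}. These bounds count bits and allow arbitrary algorithms. They concern nonsmooth functions, depend on the dimension, and are not matched by algorithms across the range of memory sizes. We count vectors, restrict to linear combinations, and obtain matching dimension-free bounds for smooth functions.

Several ingredients are borrowed. Our inner iteration is deflated CG \cite{SYEG}. Representing a large Krylov space by a few vectors and Horner's rule is an idea of Neuenhofen \cite{Neu}, and Lemma \ref{lem:seed} is in the spirit of Brunovsk\'y's normal form \cite{Bru}. The hard function starts from Nesterov's chain \cite{Nes}, with the dead zones of \cite{WS16}. The idea of making each link of a chain require a projection comes from \cite{MSSV}, and parameter counting by sign patterns comes from \cite{War,GJ}.

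\subsection{Contributions and outline}

The contributions are
\begin{enumerate}
\item a method with $q$ stored vectors that makes $O(r+(r/q+\log\kappa)\sqrt\kappa\log(1/\epsilon))$ calls, whatever the dimension and the size of the outlying eigenvalues;
\item a lower bound of $\Omega(r+(r/q+1)\sqrt\kappa\log(1/\epsilon))$ for every method in the same model, randomized or not;
\item a proof that the model's restriction matters: a read-only random sketch escapes the tradeoff, at the price of a factor $\log n$.
\end{enumerate}
Section \ref{sec:model} defines the methods and the functions. Section \ref{sec:method} gives the algorithm. Section \ref{sec:tradeoff} states the tradeoff, and Section \ref{sec:sketch} treats sketches. The lower bound is proved in the appendix.

\section{Quasi-Newton methods with bounded memory}\label{sec:model}

\subsection{Register methods}

We translate the starting point to $0$. A \emph{$q$-register method} holds $q$ vectors of $\R^n$, all initially zero. In one \emph{call} it
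\begin{enumerate}
\item picks $x$ and $v$ in the span of its registers;
\item receives $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)v$;
\item refills its registers with any $q$ vectors in the span of the old registers and the two returned vectors.
\end{enumerate}
The output lies in the span of the final registers. All coefficients may depend arbitrarily on the entire history of replies and on a random seed. Scalar memory and arithmetic are thus free. Only the supply of vectors from which the next query is built is limited.

\subsection{Single-secant and multisecant methods}

The model contains the following methods, with any line search, scalar scaling, restart or rejection rule.
\begin{itemize}
\item \emph{Memoryless BFGS, nonlinear CG and accelerated gradient descent} use $O(1)$ registers. So does \emph{Newton--CG}.
\item \emph{L-BFGS, limited-memory Broyden or SR1, and Anderson acceleration} with $m$ pairs use $2m+O(1)$ registers, if the initial matrix is a multiple of $I$.
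\item \emph{Limited-memory multisecant BFGS} \cite{LS} with $L$ blocks of $m$ secants uses $O(Lm)$ registers, with or without the diagonal perturbation.
\end{itemize}

\subsection{The function class}

\paragraph{Assumptions.} The method is given $r$, $\sigma\ge0$ and $0<\alpha\le\beta$. Put $A=\nabla^2f(0)+\sigma I$.
\begin{enumerate}
\item $A\succeq I$, and at most $r$ eigenvalues of $A$ exceed $2$.
\item $\alpha A\preceq\nabla^2f(x)\preceq\beta A$ for all $x$. We write $\kappa=\beta/\alpha$.
\end{enumerate}
The ordinary condition number of $f$ is unrestricted. A typical example is a penalty function $h(x)+\frac12\|Cx-e\|^2$, where $C$ has $r$ rows and $\mu I\preceq\nabla^2h\preceq I$. It satisfies the assumptions with $\sigma=1$ and $\kappa=2/\mu$, however large $C$ is.

A point $x$ is an \emph{$\epsilon$-solution} if $f(x)-f^*\le\epsilon\,(f(0)-f^*)$. A product $Av$ costs one call, and $(v,Av)$ can be regarded as a secant pair anchored at $0$. We write $\|v\|_A^2=v^\top Av$.

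\section{Multisecant methods with compressed secants}\label{sec:method}

Accelerated gradient descent in the norm $\|\cdot\|_A$ needs $O(\sqrt\kappa\log(1/\epsilon))$ approximate solves with $A$. CG may need order $r$ calls for each. We reduce this to an amortized $O(d)$ calls using fewer than $2r/d$ stored vectors, where $d\ge7$ is an integer parameter.

\subsection{Deflation}

Let $Z$ be a subspace of secant directions. For $u\in Z^\perp$ there is a unique $z\in Z$ with $A(u+z)\perp Z$. Define $Mu=A(u+z)$. If $S$ is a basis of $Z$ and $Y=AS$, then $M$ is the restriction of $A-Y(S^\top Y)^{-1}Y^\top$ to $Z^\perp$. Projecting $A^{-1}Mu$ onto $Z^\perp$ gives $u$. Hence $M^{-1}$ is the compression of $A^{-1}$ to $Z^\perp$, and $M\succeq I$.

Given $b$, let $u_0$ be the unique vector in $(b+AZ)\cap Z^\perp$, and put $u_{j+1}=Mu_j$. Let $\hat M$ be the compression of $M$ to $\mathcal K=\spn\{u_0,\dots,u_{d-1}\}$. Finally, let $\nu(Z)$ be the largest dimension of a subspace of $Z^\perp$ on which $A^{-1}-I/2$ is negative definite. This counts the outliers that remain, and $\nu(\{0\})\le r$.

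\begin{lemma}[Solve or learn]\label{lem:solve}
Let $k$ be the number of eigenvalues of $\hat M$ that exceed $2$.
\begin{enumerate}
\item[(a)] If $k\le d/2$, the $A$-orthogonal projection $x$ of $A^{-1}b$ onto $Z+\mathcal K$ satisfies $\|x-A^{-1}b\|_A^2\le2^{3-d}\|A^{-1}b\|_A^2$.
\item[(b)] The space $Z'=Z+\spn\{u_0,\dots,u_d\}$ satisfies $\nu(Z')\le\nu(Z)-k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\theta_1,\dots,\theta_k$ be the eigenvalues above $2$, and put
\[
p(\lambda)=(1-\lambda/2)^{d-1-k}\prod_{i=1}^k(1-\lambda/\theta_i).
\]
Since $p(0)=1$, we have $p(M)u_0=u_0-My$ with $y\in\mathcal K$. This vector lies in $b-A(y+Z)$, so it is the residual of a point of $Z+\mathcal K$. As $A\succeq I$, its Euclidean norm bounds that point's $A$-norm error. As $\deg p\le d-1$, it equals $p(\hat M)u_0$.

On the spectrum of $\hat M$ we have $p(\lambda)^2\le2^{3-d}/\lambda$. Indeed, $p$ vanishes at each $\theta_i$, and $|p|\le2^{1-d/2}$ on $[1,2]$. Therefore
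\[
\|x-A^{-1}b\|_A^2\le2^{3-d}u_0^\top\hat M^{-1}u_0\le2^{3-d}u_0^\top M^{-1}u_0\le2^{3-d}b^\top A^{-1}b .
\]
The second inequality compares the maxima of $2u_0^\top y-y^\top My$ over $\mathcal K$ and over $Z^\perp$. The third holds because $u_0^\top M^{-1}u_0=u_0^\top A^{-1}u_0$ is the squared $A$-distance from $A^{-1}b$ to $Z$.

(b) Put $G=M^{-1}-I/2$. Let $V$ be spanned by the eigenvectors of $\hat M$ for $\theta_1,\dots,\theta_k$. For $0\ne y\in V$,
\[
GMy=-\tfrac12(M-2I)y\in Z',\qquad
(My)^\top G(My)=-\tfrac12\|(M-2I)y\|^2-y^\top(M-2I)y<0 .
\]
So $G$ is negative definite on the $k$-dimensional space $MV$, which is $G$-orthogonal to $Z'^\perp$. If $G$ is negative definite on $U\subseteq Z'^\perp$, it is thus negative definite on the direct sum $U\oplus MV\subseteq Z^\perp$.
\end{proof}

\subsection{Compression}

We never store a basis of $Z$. We store \emph{seeds} $W=(w_1,\dots,w_m)$. For a tuple of polynomials $\pi=(\pi_1,\dots,\pi_m)$, write $\pi(A)W=\sum_a\pi_a(A)w_a$, and let
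\[
Z(W)=\{\pi(A)W:\deg\pi\le d\}.
\]
This space can have dimension $m(d+1)$, yet it is cheap to use. Horner's rule forms $\pi(A)W$ with $\deg\pi$ calls and one scratch register, whatever $m$ is. Inner products between such vectors are determined by the scalar \emph{moments} $w_a^\top A^jw_{a'}$. All moments of order at most $e$ that involve a new vector $b$ are obtained by generating $b,Ab,\dots,A^eb$ in the scratch register.

The space $Z'$ of Lemma \ref{lem:solve} seems to destroy this structure, because $u_d$ has degree up to $2d+1$ in the old seeds. One well-chosen new seed absorbs the excess.

\begin{lemma}[One new seed suffices]\label{lem:seed}
Let $Z=Z(W)$. There is $w'=b+\pi(A)W$ with $\deg\pi\le d+1$ such that $Z(W,w')=Z'$.
\end{lemma}

\begin{proof}
Write $u_{j+1}=A(u_j+\pi^j(A)W)$ with $\deg\pi^j\le d$, for $0\le j<d$. Let $[\cdot]_+$ and $[\cdot]_-$ denote the parts of a Laurent polynomial with nonnegative and negative powers. Put
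\[
\zeta=\sum_{i=0}^{d-1}[\lambda^{-i}\pi^i]_+,\qquad w'=u_0+\zeta(A)W .
\]
Since $u_0\in b+AZ$, this has the stated form. Unrolling the recursion gives $A^jw'-u_j=\zeta^j(A)W$ for $0\le j\le d$, where
\[
\zeta^j=\lambda^j\zeta-\sum_{i<j}\lambda^{j-i}\pi^i
=\lambda^j\Big(\sum_{j\le i<d}[\lambda^{-i}\pi^i]_+-\sum_{i<j}[\lambda^{-i}\pi^i]_-\Big).
\]
The first expression shows that $\zeta^j$ is a polynomial, and the second that its degree is at most $d$. Hence $A^jw'-u_j\in Z$ for $0\le j\le d$.
\end{proof}

\subsection{Full algorithm}

Algorithm \ref{alg:solve} keeps its seeds and their moments from one solve to the next. Its line 3 makes no calls. Every vector there is a polynomial of degree at most $2d+1$ in $A$ applied to $(W,b)$, and is handled through its coefficients.

\begin{algorithm}[ht]
\caption{$\mathrm{Solve}(b)$}\label{alg:solve}
\begin{algorithmic}[1]
\LOOP
\STATE Compute the moments $b^\top A^jb$ and $w_a^\top A^jb$ for $j\le4d+2$.
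\STATE With $Z=Z(W)$, find the coefficients of $u_0,\dots,u_d$ and the number $k$ of Lemma \ref{lem:solve}.
\STATE If $k\le d/2$, form the projection $x$ by Horner's rule and \textbf{return} it.
\STATE Otherwise form $w'$ of Lemma \ref{lem:seed}, append it to $W$, and compute its moments up to order $4d+2$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Compressed multisecant method}\label{alg:main}
\begin{algorithmic}[1]
\STATE $x=z=0$, $W$ empty, $\theta=1/(2\sqrt\kappa)$, $d=\lceil\max\{4r/q,\ \log_2(128\kappa)\}\rceil$
\FOR{$t=1,\dots,\lceil4\sqrt\kappa\log(2/\epsilon)\rceil$}
\STATE $y=(x+\theta z)/(1+\theta)$, \quad $\tilde g=\mathrm{Solve}(\nabla f(y))$
\STATE $x\leftarrow y-\tilde g/\beta$, \quad $z\leftarrow(1-\theta)z+\theta y-\theta\tilde g/\alpha$
\ENDFOR
\RETURN $x$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound]\label{th:upper}
Let $q\ge10$ and $0<\epsilon<1$. Algorithm \ref{alg:main} is a deterministic $q$-register method. Under the assumptions it returns an $\epsilon$-solution after at most
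\[
20r+(10d+1)\lceil4\sqrt\kappa\log(2/\epsilon)\rceil
\]
calls.
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:solve}(b) and \ref{lem:seed}, each new seed lowers $\nu(Z(W))$ by more than $d/2$. So there are at most $2r/d\le q/2$ seeds in the whole run. The vectors $x,z,b$ and the scratch vector take four more registers.

A pass through the loop of Algorithm \ref{alg:solve} makes at most $9d+5\le10d$ calls. It either returns or adds a seed, which gives the count. By Lemma \ref{lem:solve}(a), each solve has relative $A$-norm error at most $(16\kappa)^{-1/2}=\theta/2$. Lemma \ref{lem:agd} then gives the accuracy.
\end{proof}

Besides its registers, the method works only with matrices of order $O(r+d)$.

\section{The optimal tradeoff}\label{sec:tradeoff}

Let $T(q,r,\kappa,\epsilon)$ be the least number of calls with which some $q$-register method finds an $\epsilon$-solution with probability at least $1/2$, in every dimension and for every $f$ satisfying the assumptions.

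\begin{theorem}[Memory--query tradeoff]\label{th:main}
There are absolute constants $c,C,\kappa_0>0$ such that, for $q\ge10$, $r\ge0$, $\kappa\ge\kappa_0$ and $0<\epsilon\le10^{-4}$,
\[
c\Big[r+\Big(\frac rq+1\Big)\sqrt\kappa\log\frac1\epsilon\Big]
\le T(q,r,\kappa,\epsilon)\le
C\Big[r+\Big(\frac rq+\log\kappa\Big)\sqrt\kappa\log\frac1\epsilon\Big].
\]
The lower bound holds already for $\mathcal C^\infty$ functions with $\sigma=0$ in dimension $O(r+\sqrt\kappa\log(1/\epsilon))$. These functions have ordinary condition number polynomial in $r$, $\kappa$ and $1/\epsilon$, and are quadratic on a ball of known radius about $0$.
\end{theorem}

The upper bound is Theorem \ref{th:upper}. The lower bound is proved in Appendix \ref{app}, in three steps.

First, we build a chain with order $\sqrt\kappa\log(1/\epsilon)$ links. The oracle reveals each new direction only mixed with a fresh random stiff vector, and the next link stays hidden until that vector has been cancelled. The method can revisit old links to recover old stiff vectors, but the function is built so that one call releases at most one of them (Lemma \ref{lem:onecall}).

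Second, a polynomial filter of low degree cannot do the cancelling, because it remains large on a constant fraction of the eigenvalues (Lemma \ref{lem:nodes}).

Third, on those eigenvalues the method must synthesize order $r$ random coordinates. A call adds only $O(q)$ real degrees of freedom to the span of the registers, so this takes order $r/q$ calls (Lemma \ref{lem:stage}).

\subsection{Discussion}

\paragraph{Linear speedup.} If $r$ is of order $\sqrt\kappa\log(1/\epsilon)$, then $q\cdot T=\Theta(r^2)$ for all $10\le q\le r/\log\kappa$. Every method that stores one secant pair, and L-BFGS with any fixed memory, needs order $r^2$ calls. With $q=r$, order $r\log\kappa$ calls suffice.

\paragraph{Mild non-quadraticity is enough.} On a quadratic with $\sigma=0$, CG needs $O(r+\log(1/\epsilon))$ calls, so it pays for the outliers once. Already at $\kappa=\kappa_0$, a method with $q\le r$ registers pays order $r/q$ calls for every digit.

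\paragraph{Gradients alone.} If $f$ is quadratic on a known ball about $0$, then $\nabla^2f(0)v=(\nabla f(tv)-\nabla f(0))/t$ exactly for small $t$. Algorithm \ref{alg:main} has a spare register for $\nabla f(0)$. On this subclass, which contains the hard functions, both bounds therefore hold for methods that use only gradients and ordinary secant pairs.

\section{Extension: vectors from outside the span}\label{sec:sketch}

Theorem \ref{th:main} says that a faster method must do something other than recombine its oracle replies. One possibility is to use the columns of a fixed read-only matrix $\Omega\in\R^{n\times r}$, $1\le r\le n$, which is not charged to memory.

\begin{proposition}
Let $V$ hold $r$ leading orthonormal eigenvectors of $A$. Suppose a bound $\Gamma\ge\|\Omega\|/\sigma_{\min}(V^\top\Omega)$ is known. Then $O(1)$ registers and
\[
O\big(\log(2\Gamma)\,[\,r+\sqrt\kappa\log(2\kappa)\log(2/\epsilon)\,]\big)
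\]
calls suffice to find an $\epsilon$-solution.
\end{proposition}

\begin{proof}
This is the usual subspace iteration argument. Let $k=\lceil\log_2(2\Gamma)\rceil$ and $Z=\operatorname{range}(A^k\Omega)$. Let $E$ be spanned by the eigenvectors with eigenvalue above $4$. For $v\in E$, the vector $\omega=\Omega(V^\top\Omega)^{-1}V^\top A^{-k}v$ satisfies
\[
\|A^k\omega-v\|=\|A^k(I-VV^\top)\omega\|\le2^k\,\Gamma\,4^{-k}\|v\|\le\|v\|/2 .
\]
So each $u\perp Z$ has projection onto $E$ of norm at most $\|u\|/2$, and $u^\top A^{-1}u\ge\frac3{16}\|u\|^2$. Thus $I\preceq M\preceq\frac{16}3I$.

Computing $\Omega^\top A^{2k+1}\Omega$ takes $O(kr)$ calls. After that, a product with $M$, or a Galerkin projection onto $Z$, takes $O(k)$ calls and $O(1)$ registers. Now use $O(\log2\kappa)$ CG steps on $M$ for each solve in Algorithm \ref{alg:main}.
\end{proof}

For Gaussian $\Omega$, one can take $\Gamma=O(n)$ with probability $0.9$ \cite{Ede}.

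\section{Conclusion}

On ill-conditioned non-quadratic problems, stored vectors provably replace oracle calls, and the exchange rate is linear. This supports the premise of multisecant methods. It also bounds what any choice of update formula, scaling or line search can achieve with a given memory.

The results have limits. A factor of up to $\log\kappa$ remains when $q>r/\log\kappa$. The polynomial condition number of the hard functions has a large exponent, which we did not optimize. The algorithm is analyzed in exact arithmetic, and its monomial bases would have to be replaced in a stable implementation; no numerical claims are made. It remains open whether the upper bound extends to functions whose stiff directions are not all visible in one Hessian.

\appendix
\section{Proofs for Theorem \ref{th:main}}\label{app}

Throughout, $C,C_1,C_2,C_3$ are absolute constants.

\subsection{Polynomial facts}

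\begin{lemma}[Warren \cite{War}, in the form given in \cite{GJ}]\label{lem:warren}
For $m\ge k$, a list of $m$ real polynomials of degree at most $D\ge1$ in $k$ variables takes at most $(8eDm/k)^k$ sign vectors in $\{-,0,+\}^m$.
\end{lemma}

The next lemma is a discrete version of classical minimum-modulus estimates.

\begin{lemma}[A spectrum that resists filtering]\label{lem:nodes}
Let $\tau\ge1$ and $r\ge180\tau$ be integers. There are $\lambda_1,\dots,\lambda_r\in[1,(2\tau)^C]$ such that every polynomial $p$ of degree at most $\tau$ has $|p(\lambda_l)|\ge|p(0)|/3$ for at least $r/9$ indices $l$.
\end{lemma}

\begin{proof}
Let $B=e^{129}$, $H=2\lceil\log_2\tau\rceil+12$ and $m=\lfloor r/H\rfloor$, so that $mH\ge r/2$. Put $t_h=B^{2h}$. For $1\le h\le H$, \emph{block} $h$ consists of the points $t_h(1+j/m)$, $1\le j\le m$. Set any remaining $\lambda_l$ to $1$.

We may assume $p(0)=1$. Let $R$ range over the moduli of the roots, with multiplicity, so that $|p(\lambda)|\ge\prod_R|1-\lambda/R|$ for $\lambda>0$. Define
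\[
S(t)=\sum_R\min\{1,t/R\}\le\tau,\qquad n(t)=\#\{R\le t\}.
\]
Discard a point of block $h$ if it is at distance less than $t_h/(2m)$ from some $R$. At most $\tau$ points are discarded in total.

Fix a block, write $t=t_h$, and let $\log^-u=\max\{0,-\log u\}$. For each $R$,
\begin{equation}
\sum_{\text{kept }\lambda}\log^-|1-\lambda/R|\le16m\min\{1,t/R\}.\label{eq:neg}
\end{equation}
Indeed, if $R\ge4t$, each term is at most $4t/R$. If $R<4t$, the $j$th nearest kept point is at distance at least $jt/(4m)$ from $R$, so the sum is at most $\sum_{j\le m}\log(16m/j)\le4m$.

Sum \eqref{eq:neg} over $R$ and apply Markov's inequality. Each $R\le t/B$ contributes a factor at least $B-1\ge e^{128}$. Hence all but at most $m/2$ kept points satisfy
\[
\log|p(\lambda)|\ge128\,n(t/B)-32\,S(t).
\]
Call the block \emph{good} if $S(t)\le1/32$ or $n(t/B)\ge S(t)/4$. In a good block these points have $|p(\lambda)|\ge1/e$.

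A block that is not good has $S(t_h)>1/32$ and
\[
S(t_{h-1})\le n(t_h/B)+S(t_h)/B\le S(t_h)/2 .
\]
Since $S$ is nondecreasing and at most $\tau$, there are at most $\log_2\tau+6\le H/2$ such blocks. This leaves at least $mH/4-\tau\ge r/9$ suitable points.
\end{proof}

\subsection{Small lemmas}

\begin{lemma}[Acceleration with inexact solves]\label{lem:agd}
In Algorithm \ref{alg:main}, put $g=A^{-1}\nabla f(y)$. If $\|\tilde g-g\|_A\le\frac\theta2\|g\|_A$ at every step, the output is an $\epsilon$-solution.
\end{lemma}

\begin{proof}
All norms and inner products here are those of $A$. Let $\omega=\theta/2\le1/4$,
\[
E=f(x)-f^*+\tfrac\alpha2\|z-x^*\|^2,\qquad u=(1-\theta)z+\theta y .
\]
Then $\theta(u-x^*)=\theta(y-x^*)+(1-\theta)(y-x)$, so strong convexity gives
\[
\theta\langle g,u-x^*\rangle\ge f(y)-f^*-(1-\theta)(f(x)-f^*)+\tfrac{\theta\alpha}2\|y-x^*\|^2 .
\]
Expanding $z^+=u-\theta\tilde g/\alpha$ and using convexity of the squared norm, we get
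\[
E^+\le(1-\theta)E+f(x^+)-f(y)+\frac{\theta^2}{2\alpha}\|\tilde g\|^2+\theta\omega\|g\|\,\|u-x^*\| .
\]
Smoothness gives $f(x^+)-f(y)\le-(1-\omega^2)\|g\|^2/(2\beta)$. Also,
\[
\|u-x^*\|\le\|z-x^*\|+\theta\|g\|/\alpha,\qquad
\theta\omega\|g\|\,\|z-x^*\|\le\tfrac\theta2E+\theta\omega^2\|g\|^2/\alpha .
\]
Therefore
\[
E^+\le(1-\tfrac\theta2)E+\frac{\|g\|^2}{2\beta}\Big[-1+\omega^2+\kappa\theta^2(1+\omega)^2+2\kappa\theta\omega^2+2\kappa\theta^2\omega\Big].
\]
As $\kappa\theta^2=1/4$, the bracket is at most $-1+\frac1{16}+\frac{25}{64}+\frac1{16}+\frac18<0$. Initially $E\le2(f(0)-f^*)$, and the claim follows.
\end{proof}

\begin{lemma}[Quadratic chain]\label{lem:chain}
Let $s\ge2$ and $J\ge1$ be integers, $N=s(J+1)$, and
\[
Q(y)=-y_1+\frac{s(s-1)}2\Big[\sum_{j<N}(y_j-y_{j+1})^2+\frac{y_N^2}s\Big]+\frac12\|y\|^2 .
\]
Its minimizer has $\|y^*\|^2\le1/3$ and $Q(y^*)=-1/(2s)$. If $y_j=0$ for all $j>sJ$, then $\|y-y^*\|\ge4^{-J-1}/\sqrt s$.
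\end{lemma}

\begin{proof}
Substitution shows that $y_j^*=(1-1/s)^{j-1}/s$. Hence $Q(y^*)=-y_1^*/2$ and $\|y^*\|^2\le1/(2s-1)$. Since $(1-1/s)^s\ge1/4$, each of the last $s$ coordinates is at least $4^{-J-1}/s$.
\end{proof}

\subsection{Lower bound proofs}

\subsubsection{Setup}

Let $s=\lfloor\sqrt{\kappa/C_2}\rfloor$, where $C_2$ is fixed below. With $\kappa_0=4C_2$ we have $s\ge2$. Let $J\ge1$ be the largest integer with $16^{-J-2}>\epsilon$. Put
\[
N=s(J+1),\qquad\tau=\lfloor r/(180q)\rfloor,\qquad K=(2N(r+1))^{10}.
\]
The hard function depends on vectors $c_1,\dots,c_N$, drawn independently and uniformly from $\{1,\dots,K\}^r$.

Fix two even $\mathcal C^\infty$ functions. The cutoff $\chi:\R\to[0,1]$ equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. The function $\varphi$ vanishes on $[-1,1]$, has $0\le\varphi''\le1$, and has $\varphi''=1$ outside $[-2,2]$. For $\delta>0$ put $\varphi_\delta(t)=(7\delta)^2\varphi(t/7\delta)$. For $\xi=(y,z)\in\R^N\times\R^r$ and $\eta>0$, define
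\begin{align*}
\Phi(y)&=-y_1+s(s-1)\Big[\sum_{j<N}\varphi_\delta(y_j-y_{j+1})+\frac{\varphi_\delta(y_N)}s\Big],\\
\hat y_j&=y_j+\eta\,c_j^\top z\prod_{l\ge j}\chi(y_l/\delta),\\
F(\xi)&=\chi(\|\xi\|/3)\,\Phi(\hat y)+C_1s^2\varphi(\|\xi\|)+\tfrac12\|\xi\|^2 .
\end{align*}

Take $\delta=\epsilon/(C_3s^3N)$ with $C_3$ large. Choose $\eta$ so that, on $\|\xi\|\le6$, we have $|\hat y_j-y_j|\le\delta$ for all $j$, and $\Phi(\hat y)-\Phi(y)$ has $\mathcal C^2$ norm at most $\delta$. This is possible with $1/\eta$ polynomial in $r,N,1/\delta$. Indeed, on balls of constant radius, the first three derivatives of $\Phi$ and the $\mathcal C^2$ norm of $(\hat y-y)/\eta$ are bounded by such a polynomial.

\begin{lemma}[Shape of $F$]\label{lem:shape}
For all $c_1,\dots,c_N$, the following hold.
\begin{enumerate}
\item[(a)] $\frac12I\preceq\nabla^2F\preceq\frac\kappa2I$ everywhere, and $\nabla^2F=I$ on $\|\xi\|<\delta$.
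\item[(b)] If $y_j=0$ for all $j>sJ$, then $F(\xi)-F^*>\epsilon\,(F(0)-F^*)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) First let $\eta=0$. On $\|\xi\|\le6$, the function $\Phi$ and its first two derivatives are $O(s^2)$. So the first term of $F$ has Hessian $O(s^2)$, and this Hessian is positive semidefinite unless $3<\|\xi\|<6$. The Hessian of $\varphi(\|\xi\|)$ lies between $0$ and $I$, and is at least $I/3$ for $\|\xi\|\ge3$. For large $C_1$ we thus have $I\preceq\nabla^2F\preceq Cs^2I$.

Restoring $\eta$ changes the Hessian by $O(\delta)\le1/2$. This gives the bounds with $C_2=2C+1$. On $\|\xi\|<\delta$ we have $\Phi(\hat y)=-y_1-\eta c_1^\top z$, which is linear.

(b) Compare $F$ with $\bar Q(\xi)=Q(y)+\|z\|^2/2$. Since $|\varphi_\delta'(t)-t|\le14\delta$, a large $C_3$ gives $\|\nabla F-\nabla\bar Q\|\le\epsilon/(4s)$ on the unit ball. Hence also $|F-\bar Q|\le\epsilon/(4s)$ there. By (a), the minimizer of $F$ is within $\epsilon/(2s)$ of $(y^*,0)$, so it lies in that ball, and $F(0)-F^*\le1/s$. Lemma \ref{lem:chain} now gives
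\[
F(\xi)-F^*\ge\frac14\Big(\frac{4^{-J-1}}{\sqrt s}-\frac\epsilon{2s}\Big)^2\ge\frac{16^{-J-2}}s>\frac\epsilon s .\qedhere
\]
\end{proof}

\subsubsection{Scaling}

Let $\lambda_1,\dots,\lambda_r$ be the points of Lemma \ref{lem:nodes} multiplied by $36/(\eta\delta)$. Scaling preserves the conclusion of that lemma. If $\tau=0$, take all $\lambda_l=1$. Put
\[
A=\operatorname{diag}(I_N,\,1+\lambda_1,\dots,1+\lambda_r),\qquad f(x)=F(A^{1/2}x).
\]
By Lemma \ref{lem:shape}(a), $f$ satisfies the assumptions with $\sigma=0$, $\alpha=1/2$ and $\beta=\kappa/2$. It also has the further properties listed in Theorem \ref{th:main}.

From now on, each vector $x$ held by the method is represented by $A^{1/2}x$. In these coordinates, a call at $(\xi,v)$ returns $F(\xi)$, $A\nabla F(\xi)$ and $A\nabla^2F(\xi)v$.

\subsubsection{One call}

For $1\le i\le sJ$, say that $\xi$ \emph{opens link $i$} if $\|\xi\|<6$ and $|y_i|\ge\delta$. Let $E_{i-1}$ be the span of the first $i-1$ coordinate vectors. Define
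\[
\mathcal A_i=\{(e_i,\eta c_i)\}\cup\{(0,c_j):j<i\}.
\]

\begin{lemma}[A call releases one stiff vector]\label{lem:onecall}
Suppose $y_l=0$ for $l>i$, and $\xi$ does not open link $i$. Then $F(\xi)$, $\nabla F(\xi)$ and $\nabla^2F(\xi)$ do not depend on $c_l$ for $l>i$. Moreover, for some $a\in\mathcal A_i$ and all $v$,
\[
\nabla F(\xi)\in E_{i-1}+\spn\{a,\xi\},\qquad
\nabla^2F(\xi)v\in E_{i-1}+\spn\{a,\xi,v\}.
\]
\end{lemma}

\begin{proof}
If $\|\xi\|\ge6$, only the radial terms of $F$ contribute, and the claim is clear. Otherwise $|y_l|<\delta$ for all $l\ge i$. Let $j\le i$ be the least index with $|y_l|\le2\delta$ for all $l\ge j$. The following statements hold in a neighborhood of $\xi$.

If $j>1$, then $\chi(y_{j-1}/\delta)=0$, so $\hat y_l=y_l$ for $l<j$. For $l\ge j$ we have $|\hat y_l|<3.5\delta$, so the terms $\varphi_\delta(\hat y_l-\hat y_{l+1})$ and $\varphi_\delta(\hat y_N)$ vanish. Finally, $\chi(y_l/\delta)=1$ for $l\ge i$.

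Thus $\Phi(\hat y)$ is locally a function of $y_1,\dots,y_{i-1}$ and one linear form. That form is $y_i+\eta c_i^\top z$ if $j=i$, and $c_j^\top z$ if $j<i$. Apart from this, $F$ depends only on $\|\xi\|^2$. The chain rule gives the result.
\end{proof}

Fix a $q$-register method and its random seed, and regard its output as one last query. Let $t_0=1$, and let $t_i$ be the index of the first query that opens link $i$, or $\infty$ if there is none. \emph{Stage $i$} consists of the calls with $t_{i-1}\le t<t_i$. Lemma \ref{lem:onecall} and induction on the calls give the following invariant.
\begin{quote}
$(*)$ Up to and including the choice of query $t_i$, every register has $y_l=0$ for $l>i$, and the run does not depend on $c_l$ for $l>i$.
\end{quote}

\subsubsection{Main counting lemma}

\begin{lemma}[Stages are long]\label{lem:stage}
Fix $c_1,\dots,c_{i-1}$ such that $t_{i-1}<\infty$. Then $t_i\le t_{i-1}+\tau$ with probability at most $1/(4N)$ over $c_i$.
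\end{lemma}

\begin{proof}
By $(*)$, the registers at the start of stage $i$ are fixed and have $y_i=0$. This settles the case $\tau=0$. Let $\tau\ge1$, so that $r\ge180q$.

\emph{Parametrizing the run.} Project all vectors onto the coordinates $(y_i,z)$. This removes $E_{i-1}$, and $A$ acts as $I+D$ with $D=\operatorname{diag}(0,\lambda_1,\dots,\lambda_r)$. We maintain $q$ \emph{generators} whose span contains the projected registers. A call in stage $i$ is described by the following data.
\begin{itemize}
\item The vectors $\xi$ and $v$ are combinations of the generators. This takes $2q$ real parameters.
\item By Lemma \ref{lem:onecall}, the two replies lie in $\spn\{Aa,A\xi\}$ and $\spn\{Aa,A\xi,Av\}$. This takes $5$ real parameters and one of at most $N$ choices of $a$.
\item The coefficient vectors of the new registers lie in a $q$-dimensional subspace of $\R^{q+2}$. Such a subspace is a graph over some $q$ coordinates. So we may keep $q$ of the $q+2$ vectors and add to each a combination of the two dropped ones. This takes $2q$ real parameters and one of at most $(q+2)^2$ choices.
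\end{itemize}
Shorter stages are padded with calls whose replies are dropped. A query formed after at most $\tau$ calls is therefore described by one of at most $(Nr^2)^\tau$ sequences of discrete choices, and by a vector $\vartheta\in\R^k$, where
\[
k=\tau(4q+5)+q\le10q\tau\le r/18 .
\]

Fix the discrete choices and let $\vartheta$ vary freely. The operations above are linear in the vectors, and $c_i$ enters only through $A(1,\eta c_i)$. The projected query thus has the form
\[
p_\vartheta(D)\,A(1,\eta c_i)+(0,g_\vartheta),\qquad\deg p_\vartheta\le\tau .
\]
The coefficients of $p_\vartheta$ and the entries of $g_\vartheta$ are polynomials in $\vartheta$ of degree at most $3\tau+1\le4\tau$. These polynomials do not depend on $c_i$. The value of $\vartheta$ in an actual run may depend on $c_i$, so we bound the number of $c_i$ for which \emph{some} $\vartheta$ opens link $i$.

\emph{An opening query determines many entries of $c_i$.} Put $h_{\vartheta,l}=\eta(1+\lambda_l)p_\vartheta(\lambda_l)$. If the query opens link $i$, then
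\[
|p_\vartheta(0)|\ge\delta,\qquad|h_{\vartheta,l}\,c_{i,l}+g_{\vartheta,l}|<6\quad\text{for all }l .
\]
By Lemma \ref{lem:nodes} and our scaling, $|h_{\vartheta,l}|\ge12$ on a set $\mathcal L$ of at least $r/9$ indices. For $l\in\mathcal L$ we get $|c_{i,l}+g_{\vartheta,l}/h_{\vartheta,l}|<1/2$. Hence the sequence
\[
P_{l,u}(\vartheta)=g_{\vartheta,l}+(u+\tfrac12)\,h_{\vartheta,l},\qquad u=0,\dots,K,
\]
changes sign exactly between $u=c_{i,l}-1$ and $u=c_{i,l}$. The set $\mathcal L$ and the signs of the $P_{l,u}$ therefore determine $c_i$ on $\mathcal L$.

\emph{Counting.} By Lemma \ref{lem:warren} and $\tau\le k\le r/18$, the $r(K+1)$ polynomials $P_{l,u}$ have at most $(174\,rK)^{r/18}$ sign vectors. There are at most $2^r$ sets $\mathcal L$. The probability in question is thus at most
\[
(Nr^2)^{\tau}\,(174\,rK)^{r/18}\,2^r\,K^{-r/9}
\le\Big(\frac{174\cdot2^{18}\,Nr^3}K\Big)^{r/18}\le\frac1{4N}.\qedhere
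\]
\end{proof}

\subsubsection{Proof of the lower bound in Theorem \ref{th:main}}

Suppose the method makes fewer than $sJ(\tau+1)$ calls. By Lemma \ref{lem:stage} and a union bound, with probability at least $3/4$ every completed stage has at least $\tau+1$ calls. In that event $t_{sJ}=\infty$. By $(*)$, the output then has $y_l=0$ for $l>sJ$, and by Lemma \ref{lem:shape}(b) it is not an $\epsilon$-solution.

Averaging over the seed gives one fixed function on which the method fails with probability at least $3/4$. Since $\tau+1\ge\max\{1,r/(180q)\}$,
\[
T\ge sJ(\tau+1)=\Omega\Big(\Big(\frac rq+1\Big)\sqrt\kappa\log\frac1\epsilon\Big).
\]

It remains to show $T=\Omega(r)$, and we may assume $r\ge4$. Take $f=Q$ from Lemma \ref{lem:chain}, now with $s=\lfloor r/2\rfloor$ and $J=1$. This quadratic in $2s\le r$ variables satisfies the assumptions. Its Hessian is tridiagonal, so each call extends the support of the registers by at most one coordinate. After $s$ calls, the relative error is still at least $16^{-2}>\epsilon$. Averaging the two bounds completes the proof.\qed

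\end{document}
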